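# Incentivized Lipschitz Bandits with Logarithmic Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can pay myopic agents to explore a $d$-dimensional continuum of arms. The known scheme bounds both regret and total compensation by $\tilde O(T^{(d+1)/(d+2)})$. We show that adaptive discretization can replace almost all of this money. Our agents score an arm by averaging the reports on all arms within the discretization scale of it. The principal may add arms to the catalog, but can neither withdraw an arm nor hide a report. For every $d\ge2$, we obtain near-minimax regret with total compensation $O(\log T)$ on every sample path, even under reward drift. The same algorithm satisfies a regret bound in terms of the zooming dimension. We prove that logarithmic compensation is necessary, and that polynomial compensation is necessary in dimension one or when agents do not pool reports. We also extend the algorithm to contextual bandits.

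## I. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and observes a noisy reward. Keeping regret small requires trying arms that currently look inferior. On many platforms, however, the party that wants to learn (the *principal*) does not pull the arms. A stream of myopic *agents* does, and each prefers the arm with the best rating so far.

In *incentivized exploration*, the principal pays each agent the difference between the best rating and that of the recommended arm [2], [3]. Paid agents may then inflate their reports, an effect called *reward drift* [4]. Chakraborty, Rege, Monteleoni and Chen [1] brought this model to Lipschitz bandits. They run UCB on a uniform discretization and bound both regret and compensation by $\tilde O(T^{(d+1)/(d+2)})$. They ask whether adaptive discretization can improve the regret on benign instances while keeping compensation sublinear.

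In that scheme, only the principal uses the similarity between arms. Consider, though, an online store. A shopper who sees a new variant of a product reads the reviews of nearly identical variants, and the store decides which variants to introduce and when. This leads to our question: *How much must the principal pay once the agents also treat nearby arms as similar?*

**Contributions.** We let agents pool the reports within distance $\psi$ of an arm, and we let the discretization grow over time. On a well-separated discretization, this is exactly the model of [1].

**(1)** For every $d\ge2$, we attain regret $\tilde O(T^{(d+1)/(d+2)})$ with compensation $O(\log T)$. This is the order of payment already needed for a fixed two-armed problem [3].

**(2)** The same algorithm has regret $\tilde O(\psi T+\psi^{-(d_z+1)})$ on instances of zooming dimension $d_z$. For pooling agents, this answers the question of [1] with logarithmic compensation.

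**(3)** We prove a matching $\Omega(\log T)$ lower bound. We also prove polynomial lower bounds for $d=1$ and for agents who do not pool.

**(4)** With $d_x$-dimensional contexts and total dimension $d$, we reduce the compensation bound from $\tilde O(T^{(d+1)/(d+2)})$ to $\tilde O(T^{d_x/(d+2)})$.

**Related Work.** Payments for exploration were studied in a Bayesian model by [2], for empirical-mean agents by [3], and under drift by [4]. Our initialization uses the drift estimate of [4]. Zooming is due to [5]; see [7] for recent instance-dependent bounds. Our elimination rule is standard, as in [6]. None of [5]–[7] has incentive constraints.

Exploration without money is possible when the principal controls what agents learn about the past [8], [9]. Here every report is public. Greedy play can also explore by itself, given diverse contexts in a linear model [10] or very many arms [11]. For Lipschitz rewards on an interval, [12] obtains regret $\tilde O(T^{4/5})$ after polynomially many forced first pulls. By contrast, least-squares greedy fails on almost all discretized Lipschitz instances [13].

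We borrow three tools from other areas. Sorting random outcomes by bisection comes from online learning of thresholds [14]. Its batched form appears in [15], and [16] uses it to bias samples. We also use the H-tree layout from circuit design [17] and standard percolation arguments [18], [19]. The new step is to turn the sorting bias into optimism that renews itself and travels through the arm space.

## II. Preliminaries

**Lipschitz Bandits.** The arm space is $A=[0,1]^d$ with the Euclidean metric. Pulling $a_t$ yields an independent reward $\rho_t\in[0,1]$ from a distribution determined by $a_t$. The mean $\mu$ is $L$-Lipschitz, with $L\ge1$, and has maximum $\mu^*=\mu(a^*)$. The regret after $n$ rounds is
$$\mathcal R_n=\sum_{t\le n}\bigl(\mu^*-\mu(a_t)\bigr).$$
Its minimax order is $T^{(d+1)/(d+2)}$, even without incentive constraints (see [5]).

An instance has *zooming dimension* at most $d_z$, with constant $C_z\ge1$, if for every $\Delta\in(0,1]$ the set $\{a:\Delta<\mu^*-\mu(a)\le2\Delta\}$ can be covered by $C_z\Delta^{-d_z}$ cubes of side $\Delta$.

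**Assumption 1.** Every arm has reward variance at least $\sigma^2>0$.

Bernoulli rewards with means bounded away from $0$ and $1$ satisfy this.

**Incentivized Exploration.** Agent $t$ chooses from a finite *catalog* $A_t\subset A$ and gives each arm a *score* $\hat\mu_t(a)$. To have $a_t\in A_t$ pulled, the principal pays
$$\kappa_t=\max_{a\in A_t}\hat\mu_t(a)-\hat\mu_t(a_t).$$
As in [1], [3], an indifferent agent follows the recommendation. The agent then publishes the report $r_t=\rho_t+\gamma_t(\kappa_t)$. The total compensation is $\mathcal C_T=\sum_{t\le T}\kappa_t$.

**Assumption 2.** The drift satisfies $0\le\gamma_t(\kappa)\le\ell\kappa$.

This is implied by the drift assumption of [1], [4].

## III. Problem Formulations

**Incentivized Exploration with Stochastic Rewards.** The principal knows $T,L,\sigma,\ell$ and a resolution $\psi\in[1/T,1]$. Before any round it may *list* new arms. Listed arms stay available forever, so the principal cannot force a choice by removing the alternatives. Scores are local averages:
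$$\hat\mu_t(a)=\frac{\sum_{s<t}w_t(a,a_s)\,r_s}{\sum_{s<t}w_t(a,a_s)},\qquad \frac00:=0 .$$
In particular, agents have no curiosity about unexplored regions.

**Assumption 3.** The weight $w_t(a,a')\in[0,1]$ equals $1$ if $\|a-a'\|\le(1-\eta)\psi$ and $0$ if $\|a-a'\|>(1+\eta)\psi$.

In between, the weights are arbitrary and may differ across agents. The tolerance $\eta$ will be a constant independent of $T$, so the principal cannot rely on an infinitely sharp window edge. If the catalog is a grid of mesh $2\psi$, the scores are the per-arm empirical means of [1].

**Incentivized Exploration with Contextual Information.** Arms lie in $[0,1]^{d_a}$, contexts are i.i.d. in $[0,1]^{d_x}$, and the mean reward $\nu(a,x)$ is $L$-Lipschitz in each argument. Assumption 1 holds for every context. Regret is measured against the best arm for each context. Following [1], contexts are snapped to $O(\psi^{-d_x})$ cells of diameter at most $\psi$. Each cell has its own scores, and we give it its own catalog.

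## IV. Incentivized Exploration with Adaptive Discretization on Infinite Arms

The *surplus* of a set of reports at level $\theta$ is $\sum(r_s-\theta)$. Suppose all other scores are at most $\theta$. Then an arm whose window has positive surplus is pulled for free until that surplus is spent.

We spend it on $b$ batches of $m$ pulls each, at nearly identical arms. The arms are placed by bisection, so that the lucky batches end up on one side of a cut. We then list an arm about $\psi$ away, whose window contains only the lucky batches. It inherits a surplus of order $b\sqrt m$. If $\theta$ is close to the true mean, producing the next $b$ batches consumes only a small fraction of this, so the process can continue. Each step fails with small constant probability, and for $d\ge2$ we can route around the failures.

**Parameters.** Let $q=\sigma^2/6$ and $\alpha=q/(8d)$. Let $b$ be the least integer with
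$$2d(d+2)\,e^{-q^2b/(16d)}\le p:=3^{-d}/e .$$
Set
$$\delta=2^{-b-8},\quad \zeta=2^{-b-1}\delta,\quad \eta_0=\zeta/2,\quad D=4+4\ell,\quad \Lambda=2d\log T,\quad \beta(n)=\sqrt{\Lambda/n}.$$
Let $s_k=2^{-\lfloor k/d\rfloor}$ and $\varepsilon_k=D^2L\sqrt d\,s_k$, and let $k_0$ be the least $k$ with $16\varepsilon_k\le\alpha$. Finally, set
$$\omega=L\sqrt d\,s_{k_0},\quad m_k=(s_{k_0}/s_k)^2,\quad \lambda=\lceil8\Lambda/\varepsilon_{k_0}^2\rceil,\quad k_1=\max\{k:s_k\ge60\lambda\psi\}.$$

**Sites.** The *sites* are the points of the lattice $(1+3\delta)\psi\mathbb Z^d$. An opened site carries one arm called its *hub*, and groups of arms called *ports* that face neighboring sites. A site is opened at most once, either as a *seed* or through a port of a neighbor, its *parent*. A port is *unused* until a site is opened through it.

> **Procedure Settle$(\theta)$.** While the top score exceeds $\theta$, recommend a top-scoring arm that is not on an unused port.

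> **Procedure Open$(z,\theta,m)$.**
> 1. If $z$ is a seed, let $e=e_1$ and list the hub $h=z$. Otherwise, let $e$ be the unit vector from $z$ to its parent and $c$ the cut of the parent's port, and list the hub $h=z+(3\delta-c)\psi e$.
> 2. For each of the $2d-2$ signed coordinate directions $f\perp e$, build a port. Start with $(x_-,x_+)=(0,\delta)$ and repeat $b$ times:
>    - Let $x=(x_-+x_+)/2$. List $h+x\psi f$ and recommend it $m$ times.
>    - If these $m$ reports have positive surplus, call the arm *good* and set $x_+\gets x$. Otherwise set $x_-\gets x$.
>
>    The *cut* of the port is the final value of $(x_-+x_+)/2$.
> 3. If $z$ is not a seed, abandon step 2 as soon as a round would begin with $\hat\mu(h)\le\theta$.
> 4. Run Settle$(\theta)$.

The site is *sound* if step 2 is completed and, on each port, the reports of the good arms have total surplus at least $qb\sqrt m$.

**Blocks.** A site has no port along its *entry axis*, the axis of $e$. To allow travel in all directions, we group the sites into $2\times\dots\times2$ *blocks*. A block entered at a site $z_0$ along axis $i$ is opened by opening $z_0,z_1,\dots,z_{d+1}$ in turn. Here $z_j$ is the neighbor of $z_{j-1}$ in the block along axis $i+j\pmod d$, and its parent is $z_{j-1}$. We stop at the first unsound site. The block is *sound* if all $d+2$ sites are sound. In a *seed block*, $z_0$ is a seed.

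Since $d\ge2$, these sites are distinct and consecutive axes differ. The antipodal pair $z_0,z_d$ has entry axis $i$, and the antipodal pair $z_1,z_{d+1}$ has entry axis $i+1$. Every face of the block contains one site of each pair. So a sound block has an outward port on every face, through which any adjacent unopened block can be entered.

**Tubes.** Halve $A$ recursively, cycling through the axes. The longest side of a depth-$k$ *box* is $s_k$. For a box $u$, let $I_u$ be the segment joining the centers of its two children. The *tube* $R_u$ is the set of blocks whose centers lie within $\ell_\infty$-distance $3\lambda\psi$ of $I_u$.

**Incentivized Exploration with Stochastic Rewards.** Write $N(a)$ for the current number of reports within distance $\psi$ of $a$. All openings in phase $k$ use level $\theta_k$ and batch size $m_k$.

> **Algorithm 1: Incentivized Exploration by Adaptive Listing**
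> 1. List the corners of the depth-$k_0$ boxes and recommend each once. Then recommend a maximizer of $U(a)=\hat\mu(a)+2\beta(N(a))$, stopping when the selected maximizer has $\beta(N(a))\le\omega$.
> 2. Set $\theta_{k_0}=\min\{1,\max_aU(a)+\omega\}$. Activate the depth-$k_0$ boxes that have a corner with $\beta(N(a))\le(D+1)\omega$.
> 3. For phases $k=k_0,\dots,k_1$:
>    - Run Settle$(\theta_k)$.
>    - For each active box $u$ of depth $k$:
>      - If $k=k_0$, fix a planar $2\lambda\times2\lambda$ square of blocks in $R_u$, and open the blocks on one of its sides as seed blocks.
>      - While an unopened block of $R_u$ is adjacent to a sound block of $R_u$, open it from that block.
>      - Let $\tilde\mu_u$ be the mean of the first $\lceil\Lambda/\varepsilon_k^2\rceil$ unpaid reports from $u$. If there are too few, go to line 4.
>    - With $\tilde\mu=\max_u\tilde\mu_u$, set $\theta_{k+1}=\min\{\theta_k,\tilde\mu+2\varepsilon_k\}$. Activate the children of the boxes with $\tilde\mu_u\ge\tilde\mu-4\varepsilon_k$.
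> 4. Recommend a top-scoring arm in every remaining round.

The run ends after $T$ rounds, wherever it is. If $T$ is below a constant, or if $s_{k_0}<60\lambda\psi$, the regret bound below is trivial and we simply list one arm.

**Theorem 1.** *Let $d\ge2$, and let Assumptions 1–3 hold with $\eta\le\eta_0$. There is a constant $C=C(d,L,\sigma,\ell)$ such that Algorithm 1 satisfies*
$$\mathcal C_T\le C\log T$$
*on every sample path and, for every $n\le T$,*
$$\mathbb E[\mathcal R_n]\le C\Big(\psi n\log^{3/2}T+\min\big\{\psi^{-(d+1)},\ C_z\psi^{-(d_z+1)}\log^{d+2}T\big\}\Big).$$
*In particular, $\psi=T^{-1/(d+2)}$ gives $\mathbb E[\mathcal R_T]=O(T^{(d+1)/(d+2)}\log^{3/2}T)$.*

Only line 1 and the seeds cost money. All finer exploration is done by agents who pull an arm they already rank first.

**Incentivized Exploration with Contextual Information.** We run one copy of Algorithm 1 in each context cell.

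**Theorem 2.** *Let $d_a\ge2$, $d=d_a+d_x$ and $\psi=T^{-1/(d+2)}$, and let the assumptions of Theorem 1 hold in dimension $d_a$. Then*
$$\mathbb E[\mathcal R_T]=O\big(T^{\frac{d+1}{d+2}}\log^{3/2}T\big),\qquad \mathcal C_T=O\big(T^{\frac{d_x}{d+2}}\log T\big).$$

## V. Lower Bounds and Adaptiveness

Take $\psi=T^{-1/(d+2)}$ and no drift. Let $\mathcal I$ be the class of Bernoulli instances with $10$-Lipschitz means in $[p_0,1-p_0]$, for a small constant $p_0=p_0(d)$.

**Theorem 3.** *Consider any policy whose expected regret on $\mathcal I$ is at most $\bar R=\tilde O(T^{(d+1)/(d+2)})$. Its worst-case expected compensation on $\mathcal I$ is:*

*(a) $\Omega(\log T)$ in every dimension, for the weights $\mathbf 1\{\|a-a'\|\le\psi\}$;*

*(b) $\Omega(T^{c})$ if $d=1$, for some weights satisfying Assumption 3, where $\eta\in(0,1)$ is any constant and $c=c(\eta)>0$;*

*(c) $\tilde\Omega(T^{d/(d+2)})$ if agents do not pool, that is, for the weights $\mathbf 1\{a=a'\}$.*

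Thus, for $d\ge2$, the price of near-minimax regret is $\Theta(\log T)$. Part (b) shows that Theorem 1 is false for $d=1$. Part (c) shows that pooling is essential: with per-arm averages, no discretization achieves polylogarithmic compensation.

Algorithm 1 does not use $d_z$. When $\psi=T^{-1/(d_z+2)}$, it attains the zooming rate $\tilde O(T^{(d_z+1)/(d_z+2)})$ of [5]. The resolution is fixed before the run, and we do not claim that one value of $\psi$ is optimal for all instances.

## VI. Conclusion

When agents pool the reports on nearby arms, adaptive discretization reduces the cost of near-optimal exploration from polynomial to logarithmic in every dimension $d\ge2$.

The result concerns rates, and its constants are large. In particular, the tolerance we prove is only $\eta_0=2^{-O(d^2/\sigma^4)}$. The construction uses the flat part of the averaging window and the principal's control over listing times. As in [1], [3], agents take averages at face value. Smoothly decaying weights, and agents who may choose unlisted arms, remain open.

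# Appendix

Section VII collects standard facts, and Section VIII proves the theorems.

## VII. Background and Notation

### A. Summary of Notation

Constants in $O(\cdot)$ may depend on $d,L,\sigma,\ell$, and $T$ exceeds a constant depending on these. An arm *sees* the arms and reports within distance $\psi$ of it. Two lattice points are *adjacent* if they are nearest neighbors, and *$*$-adjacent* if their $\ell_\infty$-distance is one step. Paths and connectivity refer to adjacency unless marked with $*$. Diameters of lattice sets are measured in $\ell_\infty$ steps.

### B. Technical Lemmas

**Lemma 1 (Azuma–Hoeffding).** *Let $(S_j)$ be a martingale started at $0$, each of whose increments lies in a predictable interval of length $1$. Then $\mathbb P(\max_{j\le n}S_j\ge x)\le e^{-2x^2/n}$.*

This applies to the noise $\rho_t-\mu(a_t)$, summed over any rounds that are selected before their rewards are seen.

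**Lemma 2 ([18], [19]).** *Let $F\subset\mathbb Z^d$.*

*(i) In a planar lattice square, either a path avoiding $F$ joins two given opposite sides, or a $*$-path in $F$ joins the other two sides.*

*(ii) If $F$ separates two points of a lattice box within that box, then so does some $*$-connected subset of $F$.*

**Lemma 3.** *Let $Y_1,Y_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $0<x\le\mu$. With probability at least $x$, all running averages exceed $\mu-x$.*

*Proof.* Let $\tau$ be the first time that $S_n=\sum_{i\le n}(Y_i-\mu+x)$ is positive. By duality [20, Ch. XII], $\mathbb P(S_n>0\text{ for all }n\ge1)=1/\mathbb E\tau$. By Wald's identity, $x\,\mathbb E\tau=\mathbb ES_\tau\le1$. ∎

## VIII. Proofs

### A. Analysis of Theorem 1

**Step 1: Geometry.**

**Lemma 4.** *For boxes of depths $k_0,\dots,k_1$:*

*(i) Each tube is a lattice box with at least $2\lambda$ blocks per side. Its arms lie inside its box, more than $2\psi$ from the boundary.*

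*(ii) The tubes of a parent and a child share a lattice box with at least $2\lambda$ blocks per side. All other pairs of tubes are disjoint.*

*Proof.* Block centers have spacing at most $3\psi$, and every arm is within $\ell_\infty$-distance $\psi$ of its block's center. The segment $I_u$ is at distance at least $s_k/4\ge15\lambda\psi$ from the boundary of $u$. This gives (i). The center of a child lies on both its own segment and its parent's, which gives the shared box.

The two children of $u$ are split by a common hyperplane. Since $d\ge2$, this hyperplane contains $I_u$. So $I_u$ misses the interior of every descendant below the children. It also misses the interior of every box that is neither an ancestor nor a descendant of $u$. For any such box $v$, the segments $I_u$ and $I_v$ are at $\ell_\infty$-distance at least $15\lambda\psi$, so the tubes are disjoint. ∎

**Lemma 5.** *For all listed arms, $w_t(a,a')=\mathbf 1\{\|a-a'\|\le\psi\}$. A corner sees only itself. Arms at the same site see each other. Arms at different sites see each other exactly when one site is the parent of the other and the arm at the parent is a good arm of the connecting port.*

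*Proof.* Distinct corners are more than $2\psi$ apart, and no corner lies in the interior of a box of depth at least $k_0$. So the claim for corners follows from Lemma 4(i).

Now measure lengths in units of $\psi$. Every other arm is within $4\delta$ of its site. Arms at the same site are therefore within $8\delta$ of each other, and arms at distinct nonadjacent sites are at least $\sqrt2-8\delta$ apart.

Let $a$ and $a'$ belong to adjacent sites $z$ and $z'=z+(1+3\delta)f$. Put $o=\langle a-z,f\rangle$ and $o'=\langle z'-a',f\rangle$. The component of $a'-a$ along $f$ is $y=1+3\delta-o-o'\ge1/2$, and the orthogonal component has norm at most $8\delta$. Hence
$$y\le\|a-a'\|\le y+64\delta^2=y+\zeta/2 .$$
If neither site is the parent of the other, then $o,o'\le\delta$, so $y\ge1+\delta$.

Suppose $z$ is the parent of $z'$, and let $c$ be the cut. All ports of $z'$ are orthogonal to $f$, so $o'=3\delta-c$ and $y=1+c-o$. The final bisection interval is $(c-\zeta,c+\zeta)$. The good arms of this port therefore have $o\ge c+\zeta$. Its other arms have $o\le c-\zeta$, and all remaining arms at $z$ have $o\le0\le c-\zeta$. The distance is thus at most $1-\zeta/2$ for the good arms of the port and at least $1+\zeta$ otherwise. Since $\eta\le\zeta/2$, Assumption 3 determines every weight. ∎

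An arm on an unused port therefore has the same score as its hub. So Settle is well defined, and it adds no reports to unused ports.

By Lemma 4(ii), every sound block used in phase $k$ was opened in phase $k-1$ or $k$. Levels never increase, and $m_{k-1}\ge m_k/4$. Hence, whenever a site is opened through a port in phase $k$, the set $G$ of reports on the good arms of that port satisfies
$$\sum_{s\in G}(r_s-\theta_k)\ge\tfrac12\,qb\sqrt{m_k}.\tag{1}$$

**Step 2: Compensation.**

**Lemma 6.** *Opening a site that is not a seed costs nothing.*

*Proof.* Just before the opening, all scores are at most $\theta$. Let $H$ be the set of reports collected at the new site so far. By Lemma 5, every arm at the new site sees exactly $G\cup H$. The only older arms that see $H$ are the good arms of the parent's port.

Before the opening, such an older arm saw a set $O\supseteq G$ with surplus at most $0$. By (1), $O\setminus G$ has negative surplus. The arm's current score is therefore a convex combination of the hub's score and a number below $\theta$. So the arms at the new site have the top score whenever the hub's score exceeds $\theta$. Step 2 of Open runs only in that case, and Settle is free by definition. ∎

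Only line 1 and the seeds remain. There are $O(1)$ corners, so their first pulls have total cost and drift $O(1)$. If a corner with $j\ge1$ reports maximizes $U$, the payment is at most $2\beta(j)$. Each corner is pulled at most $\lceil\Lambda/\omega^2\rceil$ times in line 1, and $\sum_{j\le N}\beta(j)\le2\sqrt{\Lambda N}$. So line 1 lasts $O(\log T)$ rounds and costs $O(\log T)$.

There are $O(\lambda)$ seeds. Since $m_{k_0}=1$, each takes fewer than $2db$ rounds in step 2 of Open. No older arm sees these reports, so each such round costs at most $\theta_{k_0}\le1$. This proves $\mathcal C_T=O(\log T)$ on every sample path.

The same estimates control the drift. An arm at a site sees at most three sites, and hence $O(1)$ drift. A corner with $N$ reports has total drift at most $O(1)+4\ell\sqrt{\Lambda N}$. For large $T$, every listed arm with $N=N(a)\ge1$ therefore has
$$0\le\text{average drift in its window}\le(1+4\ell)\beta(N).\tag{2}$$

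**Step 3: The surplus renews itself.**

**Lemma 7.** *Suppose a site is opened in phase $k$, and $\theta_k-\mu\le\alpha/\sqrt{m_k}$ at all its possible arms. Given the past, it is unsound with probability at most $2d\,e^{-q^2b/(16d)}$.*

*Proof.* Write $m=m_k$. For the analysis, complete any interrupted opening with fictitious unpaid pulls.

We first bound the probability of abandonment, which concerns only non-seeds. There are fewer than $2dbm$ pulls, so their means reduce the hub's surplus by less than $2db\alpha\sqrt m=qb\sqrt m/4$. By (1), abandonment requires a partial sum of the noise to fall below $-qb\sqrt m/4$. By Lemma 1, this has probability at most $e^{-q^2b/(16d)}$.

Now fix a port, and let $\sqrt m\,\xi_j$ be the total noise in its $j$-th batch. Given the past, $\xi_j$ has mean zero and variance $v\in[\sigma^2,1/4]$, and $\mathbb E\xi_j^4\le v+3v^2\le2v$. Hölder's inequality gives
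$$\mathbb E\xi_j^+=\tfrac12\mathbb E|\xi_j|\ge\frac{v^{3/2}}{2\sqrt{2v}}\ge2q .$$
Let $Y_j=(\xi_j-\alpha)^+$. Drift is nonnegative, so the good arms of the port have surplus at least $\sqrt m\sum_jY_j$. Conditionally on the past, $\mathbb EY_j\ge3q/2$ and $\mathbb EY_j^2\le1/4$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathbb Ee^{-2qY_j}\le e^{-5q^2/2}$. Therefore
$$\mathbb P\Big(\sum_{j\le b}Y_j<qb\Big)\le e^{2q^2b-5q^2b/2}=e^{-q^2b/2}.$$
A union bound over abandonment and the $2d-2$ ports completes the proof. ∎

**Step 4: The clean event.** Consider the following statement about the start of phase $k$.

> $(\mathrm I_k)$ Some active box of depth $k$ contains $a^*$, and $\mu^*\le\theta_k\le\mu(a)+16\varepsilon_k$ for every point $a$ of every such active box.

Say that a block *fails* if it is opened in a phase for which $(\mathrm I_k)$ holds and is found unsound. All other blocks, including those never opened, are *clear*.

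We have $16\varepsilon_k\le\alpha/\sqrt{m_k}$. By Lemma 7 and the choice of $b$, each block fails with conditional probability at most $p$ when it is opened. Blocks are opened one at a time and at most once. So any $j$ given blocks all fail with probability at most $p^j$.

All arms other than corners lie on the fixed grid $\zeta\psi\mathbb Z^d$. Let $\mathcal E$ be the event that the following three statements hold.

1. There is no self-avoiding $*$-path of $\lambda$ failed blocks.
2. For every corner or grid point $a\in A$ and every $n\le T$, the average noise of the first $n$ pulls within $\psi$ of $a$, if they occur, has absolute value at most $\beta(n)$.
3. The same bound holds for the first $n$ unpaid pulls in each box of depth at most $k_1$.

The first statement fails with probability at most $\psi^{-d}(3^dp)^\lambda\le T^de^{-\lambda}$. By Lemma 1, the others fail with probability $O(T^{d+1}e^{-2\Lambda})$. So $\mathbb P(\mathcal E)\ge1-1/T$, and we assume $\mathcal E$ from now on.

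With (2), every listed arm with $N(a)\ge1$ satisfies
$$|\hat\mu(a)-\mu(a)|\le L\psi+D\beta(N(a)).\tag{3}$$
Corners have no pooling bias, so for them
$$\mu(a)+\beta(N(a))\le U(a)\le\mu(a)+D\beta(N(a)).\tag{4}$$

**Lemma 8.** *Within each tube, the clear blocks have exactly one connected component of diameter at least $\lambda$. We call it the giant.*

*Proof.* By Lemma 2(i), every planar $2\lambda\times2\lambda$ square has a clear crossing between any two opposite sides. This gives existence.

Suppose there were two such components. By Lemma 2(ii), a $*$-connected set of failed blocks separates them. On $\mathcal E$, this set lies in a sub-box of diameter less than $\lambda$, and both components contain blocks outside that sub-box. But the sub-box spans the tube in no direction and $d\ge2$, so its complement in the tube is connected. This is a contradiction. ∎

**Step 5: Induction over phases.** We show that $(\mathrm I_k)$ holds in every phase that starts. We also show that, once the openings for an active box are finished, its entire giant is opened and sound.

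*Initialization.* Every corner of a depth-$k_0$ box containing $a^*$ has mean at least $\mu^*-\omega$. By (4), $\max U\ge\mu^*-\omega$ at all times after the first pulls. When line 1 stops, $\max U\le\mu^*+D\omega$. Therefore
$$\mu^*\le\theta_{k_0}\le\mu^*+(D+1)\omega.$$
By (4) again, the corners of a box containing $a^*$ then have $\beta(N)\le(D+1)\omega$, so that box is active.

Conversely, let a corner have $\beta(N)\le(D+1)\omega<1$. Then $N\ge2$, and the corner maximized $U$ at its last pull. Since $\beta(N-1)\le2\beta(N)$, its mean is at least $\mu^*-\omega-2D(D+1)\omega$. Throughout any active box,
$$\theta_{k_0}-\mu\le(2D^2+3D+3)\omega\le3D^2\omega\le16\varepsilon_{k_0}.$$
This proves $(\mathrm I_{k_0})$.

*The giant is opened.* Assume the invariants through phase $k$, and let $u$ be active. Every clear block opened so far is sound.

If $k=k_0$, a clear crossing of the chosen square starts on the seeded side, so the giant contains a sound block. If $k>k_0$, the lattice box shared with the parent's tube contains a clear crossing of a $2\lambda\times2\lambda$ square. This crossing belongs to both giants, so it is sound by induction. In both cases, connectivity shows that the while loop opens the entire giant.

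*Elimination.* The giant has at least $\lambda$ blocks. Each has at least $m_k/4$ unpaid reports in $u$, because its site $z_1$ is not a seed. Since $\lambda m_k/4\ge2\Lambda/\varepsilon_k^2$, the estimate $\tilde\mu_u$ is defined. On $\mathcal E$, every $a\in u$ satisfies
$$|\tilde\mu_u-\mu(a)|\le\varepsilon_k+L\sqrt d\,s_k\le2\varepsilon_k .$$
It follows that $|\tilde\mu-\mu^*|\le2\varepsilon_k$, that an active box containing $a^*$ survives, and that $\theta_{k+1}\ge\mu^*$. In any surviving box, $\mu\ge\tilde\mu-6\varepsilon_k$, so $\theta_{k+1}-\mu\le8\varepsilon_k\le16\varepsilon_{k+1}$. This is $(\mathrm I_{k+1})$.

**Step 6: Regret.** Line 1 and the batches at seeds take $O(\log T)=O(1/\psi)$ rounds, which we set aside. Every other round of phase $k$ pulls an arm whose score exceeds $\theta_k\ge\mu^*$.

If line 4 is reached, some hub in an active depth-$k_1$ box sees at least $m_{k_1}/4$ reports. By (3), its score remains at least
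$$\mu^*-16\varepsilon_{k_1}-L\psi-D\beta(m_{k_1}/4)=\mu^*-O(\psi\log^{3/2}T),$$
because $s_{k_1}<120\lambda\psi$. The top score is at least as large.

Applying (3) to the pulled arm, we find $\epsilon=\Theta(\psi\log^{3/2}T)$ such that, in all rounds not set aside,
$$\mu^*-\mu(a_t)\le\epsilon/2+D\beta(N(a_t)).$$
Pulls with gap at most $\epsilon$ contribute at most $\epsilon n$ to $\mathcal R_n$.

Fix $\Delta=2^j\epsilon\le1$ with $j\ge0$. A pull with gap in $(\Delta,2\Delta]$ requires $N(a_t)\le4D^2\Lambda/\Delta^2$, and $N(a_t)$ counts all earlier pulls at the same site. So each site or corner contributes regret $O(\Lambda/\Delta)$ at this scale. There are $O(\psi^{-d})$ sites and corners. Summing over $j$ gives $O(\psi^{-d}\Lambda/\epsilon)=O(\psi^{-(d+1)})$.

For the zooming bound, cover the arms with gap in $(\Delta,2\Delta]$ by $C_z\Delta^{-d_z}$ cubes of side $\Delta$. By $(\mathrm I_k)$, a site opened in phase $k$ can carry such an arm only if $16\varepsilon_k>\Delta$. For each such $k$, a cube meets $O(1)$ boxes of depth $k$. Each of their tubes has $O(\lambda^{d-1}\Delta/\psi)$ sites with an arm in the cube. There are $O(\log T)$ phases, so the regret from sites at scale $\Delta$ is
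$$O\Big(C_z\Delta^{-d_z}\cdot\frac{\Delta}{\psi}\log^dT\cdot\frac\Lambda\Delta\Big)=O\big(C_z\psi^{-(d_z+1)}\log^{d+1}T\big).$$
There are $O(\log T)$ scales. The corners add $O(1/\psi)$, and the complement of $\mathcal E$ adds at most $1$ in expectation. ∎

### B. Analysis of Theorem 2

Condition on the sequence of context cells. Within a cell, the rewards of arm $a$ are independent, with mean $\mathbb E[\nu(a,x)\mid x\in\text{cell}]$ and variance at least $\sigma^2$. This mean is $L$-Lipschitz in $a$ and lies within $L\psi$ of $\nu(a,x)$ throughout the cell.

By Theorem 1, a cell with $n$ arrivals has expected regret $O(\psi n\log^{3/2}T+\psi^{-(d_a+1)})$, including the snapping error $2L\psi n$. Its compensation is $O(\log T)$. Summing over the $O(\psi^{-d_x})$ cells proves both bounds. ∎

### C. Analysis of Theorem 3

**Part (a).** Write $a^{(1)}$ for the first coordinate of $a$. By symmetry, assume that the first pull has $a^{(1)}\le1/2$ with probability at least $1/2$. Let $\mu=3/4$ for $a^{(1)}\le0.6$ and $\mu=p_0$ for $a^{(1)}\ge0.7$, with linear interpolation between. By Lemma 3, with probability at least $1/8$, the first arm's score exceeds $1/2$ in all later rounds.

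Let $M$ be the number of pulls with $a^{(1)}>0.9$. Let $\mu'$ differ from $\mu$ only on that slab, where it rises linearly to $7/8$. Every outcome of a pull has probability at least $p_0$ under $\mu'$. For $n\le T/2$, a change of measure gives
$$\bar R\ge\frac T{16}\,\mathbb P_{\mu'}(M\le n)\ge\frac T{16}\,p_0^{\,n}\,\mathbb P_\mu(M\le n).$$
So, under $\mu$, we have $M\ge c\log T$ with probability $1-o(1)$, for some $c>0$.

Call a pull *cheap* if the pulled arm has score at least $1/4$. Define
$$\phi(a)=2^{-(0.9-a^{(1)})^+/\psi},\qquad\Phi=\sum_t\phi(a_t)\ge M.$$
Partition space into cubes of diameter $\psi$. If a cube receives $j\ge1$ cheap pulls, the last of them sees at least $\max\{1,(j-1)/4\}\ge j/8$ reports equal to $1$. Each report is seen from a number of cubes bounded in terms of $d$. On those cubes, $\phi$ is at most four times its value at the report. Hence, for a constant $C_d\ge8$,
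$$\sum_{t\text{ cheap}}\phi(a_t)\le C_d\sum_t\phi(a_t)r_t .$$

For large $T$, pulls with $a^{(1)}<0.7$ contribute at most $1$ to the last sum. Over the other pulls, $\exp\sum\phi(a_t)(r_t-2p_0)$ is a supermartingale. So $\sum_t\phi(a_t)r_t\le2p_0\Phi+4$ with probability at least $1-e^{-3}$.

Take $p_0=1/(4C_d)$. Then at least $\Phi/2-4C_d$ pulls are not cheap. All three events hold together with probability at least $1/8-e^{-3}-o(1)>0.07$. In that case, each non-cheap pull after round $1$ costs at least $1/4$. ∎

**Part (b).** Let $k=\lceil1/\eta\rceil$; constants in this part may depend on $k$. Divide the line into cells of length $\psi/k$. Give weight $1$ to pairs of arms whose cell indices differ by at most $k$, and weight $0$ to other pairs. This satisfies Assumption 3.

Let $J=\lceil T^{1/(9k+9)}\rceil$ and $\Delta=1/(4J)$. The mean $\mu$ has $J$ identical periods. Each consists of four pieces of length $\Delta$: a low plateau at $1/2$, a ramp up, a high plateau at $1/2+\Delta$, and a ramp down.

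Adding a tent of height $\Delta/2$ to a high plateau does not change the probability of never visiting its period. That probability is therefore at most $2\bar R/(\Delta T)$. By a union bound, all periods are visited with probability $1-o(1)$.

Give each cell an independent tape of uniform variables $V$, and generate its successive rewards as $\mathbf 1\{V\le\mu(a_t)\}$. A run of $3k$ consecutive cells is:

- a *peak* if it lies in a high plateau and, in each cell, all running reward averages exceed $1/2+2\Delta/3$;
- a *barrier* if it lies in a low plateau and all these averages are below $1/2+\Delta/3$.

By Lemma 3, applied to the rewards or their complements, a run has the relevant property with probability at least $(\Delta/3)^{3k}$. Each plateau holds $\Omega(J^{3k+2})$ disjoint runs. By a Chernoff bound, with probability $1-o(1)$ every period has a peak and at least $3/\Delta$ disjoint barriers.

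An arm in the middle $k$ cells of a run is scored using only that run. After one pull in the middle of a peak, the top score exceeds $1/2+2\Delta/3$ forever. From then on, every pull in the middle of a barrier costs at least $\Delta/3$.

Call a pull a *jump* if no earlier report has positive weight for it. Every pull is reached from a jump by a time-ordered chain of pulls, with steps of at most $k$ cells. Divide the periods into consecutive groups of five, and consider a group containing no jump. A chain reaching its central period first crosses two full periods, and it cannot skip the middle of any run. It thus visits a peak and afterwards at least $3/\Delta$ barriers. So the payments inside this group total at least $1$.

Finally, take the first jump in each even-numbered group that has one, in chronological order. Their windows are disjoint, and the tapes in each window are unread when its jump occurs. Condition on the past and on the full tapes of the earlier windows. Since $\mu\ge1/2$, Lemma 3 gives probability at least $4^{-(2k+1)}$ that the new arm's score exceeds $1/4$ forever. With probability $1-o(1)$, all but the first $\lceil\sqrt J\,\rceil$ of these jumps therefore cost at least $1/4$.

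Summing over the even-numbered groups gives $\mathcal C_T\ge(\lfloor J/10\rfloor-\lceil\sqrt J\,\rceil)/4$ with probability $1-o(1)$. ∎

**Part (c).** Let $\mu\equiv1/2$ and $s=4\bar R/T$. Take $\lfloor1/s\rfloor^d$ disjoint open cubes of side $s$. Adding a tent of height $s/2$ to one cube shows, as above, that it is visited with probability at least $1/2$. So the number $M$ of distinct arms pulled satisfies $\mathbb EM\ge\lfloor1/s\rfloor^d/2$.

Give the $j$-th new arm the $j$-th of a sequence of independent reward tapes. Let $G$ be the index of the first tape whose running averages all exceed $1/4$. By Lemma 3, $\mathbb EG\le4$. The first pull of every later arm costs at least $1/4$. Hence
$$\mathbb E[\mathcal C_T]\ge\tfrac14(\mathbb EM-4)=\tilde\Omega\big(T^{d/(d+2)}\big).\qquad∎$$
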